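\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}

\title{The Number of Terms in Tropical Binomial Identities for Matrices and Their Traces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\maketitle

\begin{abstract}
We examine the expansion of the power $(A\oplus B)^{m}$ of a sum of two tropical matrices of order $n$, and ask how many of its $2^{m}$ products must be kept for it to remain an identity. All of them are needed when $m\leq2n-1$, whereas for every $m\geq3n$ the least number is $4^{n}n^{\Theta(\log\log n)}$. The same estimate holds for the binomial identity for traces when $m$ is odd. For arbitrary $m\geq n^{2}$, the identity for traces needs $2^{2n-\min(\kappa,n)+o(n)}$ terms, where $\kappa$ is the least positive integer that does not divide $m$. The upper bounds come from a structure theorem for optimal walks of a given length, which we derive from the six-flow theorem. As an example, the shortest trace identities for matrices of order two are written out.
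\end{abstract}

\section{Introduction}

Many extremal problems of tropical mathematics admit solutions in a closed form that is built from traces of matrix products. One tool for obtaining such solutions is the binomial identity
\begin{equation}
\tr(A\oplus B)^{m}
=
\tr B^{m}
\oplus
\bigoplus_{k=1}^{m}\ \bigoplus_{i_{1}+\cdots+i_{k}=m-k}
\tr(AB^{i_{1}}\cdots AB^{i_{k}}),
\label{E-binomial}
\end{equation}
which Krivulin \cite{Krivulin2012} introduced to minimize $x^{-}Ax$ under the constraint $Bx\leq x$. The identity and its analogue for the matrices themselves have since been used in scheduling by Krivulin and Sergeev \cite{KrivulinSergeev}, who also give recurrences to evaluate the sums.

The right-hand side of \eqref{E-binomial} has $2^{m-1}+1$ terms, whatever the order $n$ of the matrices. Yet for $n=1$ two terms are enough, because $(a\oplus b)^{m}=a^{m}\oplus b^{m}$. What becomes of this scalar rule for matrices of order $n$? That is, how many products does a binomial identity really need?

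We have not seen this question in the literature, but several results on optimal walks in digraphs bear on it. Kuo \cite{Kuo} showed that the number of essentially different optimal trajectories of Markov chains with $n$ states is bounded independently of their length. The methods developed for transience bounds \cite{HartmannArguelles,MerletNowakSergeev} reduce an optimal walk to one repeated cycle and $O(n^{2})$ further arcs, which leads to $2^{O(n^{2})}$ products. The exchange argument of Eisenbrand and Shmonin \cite{EisenbrandShmonin} can be used to assemble the walk from $O(\log n)$ paths and repeated cycles, which leads to $2^{O(n\log n)}$ products. A related logarithmic bound for walks with fewest distinct arcs is due to Amarilli, Groz and Wein \cite{AmarilliGrozWein}.

In this paper, we show that the true rate is $4^{n}$ and find the order of the next term in the exponent. For all $m\geq3n$, the shortest expansion of $(A\oplus B)^{m}$ has $4^{n}n^{\Theta(\log\log n)}$ products. For traces the answer depends on the arithmetic of $m$. It is the same when $m$ is odd, and it falls to about $2^{n}$ as the least nondivisor of $m$ grows to $n$.

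We begin by translating the question into the language of walks and proving a structure theorem for optimal walks. Then we obtain the upper bounds and construct digraphs that match them. The case of matrices of order two serves as an illustration.

\section{Preliminary Results}

This section fixes the notation and establishes the facts about walks on which the bounds rest. Logarithms are to the base two. All asymptotic estimates are for $n\to\infty$, with constants that do not depend on $m$.

\subsection{Matrix Algebra}

We use the semifield $\mathbb{R}_{\max,+}$, in which addition $\oplus$ is the maximum and multiplication is the usual sum. Products, powers and traces of matrices are taken in this semifield. Formulas for costs, lengths and cardinalities use ordinary arithmetic.

For a word $w$ in the letters $a$ and $b$, let $w(A,B)$ be the product obtained by substituting $A$ for $a$ and $B$ for $b$. A set $W$ of words of length $m\geq1$ is called \emph{complete} if
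$$
(A\oplus B)^{m}=\bigoplus_{w\in W}w(A,B)
$$
for all matrices $A$ and $B$ of order $n$. It is called \emph{trace-complete} if the two sides always have the same trace.

A \emph{necklace} is a word taken up to cyclic shifts. It is \emph{primitive} if it is not a power of a shorter word. The trace of $w(A,B)$ depends only on the necklace of $w$.

\subsection{Walks and Colorings}

Consider walks in the complete digraph, with loops, on the nodes $1,\ldots,n$. The length of a walk is its number of steps, and a cycle is a closed walk without repeated nodes. The \emph{profile} of a walk is the vector that records how many times each arc is used.

A walk of length $m$ from $i$ to $j$ is \emph{extreme} if its profile is a vertex of the convex hull of the profiles of all such walks. A closed walk of length $m$ is \emph{cyclically extreme} if its profile is a vertex of the convex hull of the profiles of all closed walks of length $m$. Such a walk is also extreme.

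A \emph{coloring} assigns one of the letters $a$ and $b$ to each arc, and hence a word to each walk.

\begin{lemma}\label{L-walks}
Let $W$ be a set of words of length $m$.
\begin{enumerate}
\item Suppose that, for each extreme walk of length $m$ and each coloring, $W$ contains the word of a walk with the same ends and profile. Then $W$ is complete. If this holds for cyclically extreme walks, then $W$ is trace-complete.
\item Take a colored digraph on at most $n$ nodes, without parallel arcs and with real costs on the arcs. If $W$ is complete, then it contains the word of a cheapest walk of length $m$ from $i$ to $j$, whenever such walks exist. If $W$ is trace-complete, the same is true for closed walks of length $m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given $A$ and $B$, put $C=A\oplus B$, and color an arc with $a$ if its entry in $C$ equals that in $A$, and with $b$ otherwise. We have $w(A,B)\leq C^{m}$ for all $w$. A finite entry of $C^{m}$ is the maximum weight of a walk of length $m$ with given ends. The profile of an optimal walk is a convex combination of extreme profiles that use only its arcs, and so some extreme walk is optimal. The word in $W$ provided for this walk attains the entry. The argument for traces is the same.

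For the second statement, enter the negated costs of the arcs colored $a$ into $A$ and those of the arcs colored $b$ into $B$, and set all other entries to $-\infty$. A word then attains an entry or the trace of $C^{m}$ only if it is the word of a cheapest walk.
\end{proof}

\subsection{Circulations}

In this subsection, digraphs may have loops and parallel arcs. A \emph{circulation} is an integer vector on the arcs, with entries of any sign, such that inflow equals outflow at every node. The \emph{cycle rank} is the number of arcs minus the number of nodes plus the number of connected components. Connectivity, trees and bridges refer to the underlying undirected graph.

Seymour's six-flow theorem \cite{Seymour} states that every digraph without bridges has a circulation $f$ with $1\leq|f_{e}|\leq5$ on all arcs $e$. We need the following consequence.

\begin{lemma}\label{L-flows}
A digraph of cycle rank $\rho$ has a family of at least $2^{\rho/6}$ circulations such that the difference of any two has all entries in $\{-1,0,1\}$.
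\end{lemma}
\begin{proof}
Deleting the bridges does not change $\rho$, and reversing an arc only changes the sign of one coordinate. We may therefore assume that there is a circulation $f$ with $1\leq f_{e}\leq5$ for all $e$. Let $\mathcal{F}$ be the family of all circulations with entries in $\{0,1\}$.

There are $2^{\rho}$ sets of arcs in which every node has even degree. Each is a disjoint union of undirected cycles, and so is the support of a circulation $y$ with entries in $\{-1,0,1\}$. The vectors $f+y$ are $2^{\rho}$ different circulations with entries between $0$ and $6$.

Any circulation $g$ with entries between $0$ and $p$ is a sum of $p$ members of $\mathcal{F}$. Indeed, the integrality theorem for flows gives a circulation $z$ with $\lfloor g_{e}/p\rfloor\leq z_{e}\leq\lceil g_{e}/p\rceil$. Then $z\in\mathcal{F}$ and $0\leq g_{e}-z_{e}\leq p-1$, and induction applies. With $p=6$, we get $|\mathcal{F}|^{6}\geq2^{\rho}$.
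\end{proof}

\subsection{Extreme Walks}

Let $P$ be a walk of length $m$ from $i$ to $j$. We call a node \emph{heavy} if $P$ visits it at least three times, and denote the number of heavy nodes by $H$. A node other than $i$ and $j$ is \emph{plain} if $P$ uses exactly one arc into it and exactly one arc out of it, any number of times.

Let $X$ consist of $i$, $j$ and all heavy nodes that are not plain. Cutting $P$ at every visit to $X$ divides it into \emph{segments}. Let $S_{1},\ldots,S_{K}$ be the different walks that occur as segments. We denote the length of $S_{e}$ by $\ell_{e}$ and the number of its occurrences by $\nu_{e}$, and put $L=\ell_{1}+\cdots+\ell_{K}$. A segment is \emph{plain} if all its interior nodes, if any, are plain.

\begin{lemma}\label{L-segments}
The segments have the following properties:
\begin{enumerate}
\item If $S_{e}$ is plain, then its interior nodes are distinct, and its arcs and interior nodes lie on no other $S_{f}$.
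\item If $S_{e}$ is not plain, then it has no heavy interior nodes, and $\nu_{e}=1$.
\item The profiles of $S_{1},\ldots,S_{K}$ are linearly independent, $K\leq n^{2}$, and
\begin{equation}
L\leq2n+K-H.
\label{I-L}
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
From any arc of a plain segment, the course of $P$ is forced in both directions until it reaches $X$. This gives the first statement.

Suppose a segment has a heavy interior node. This node is not in $X$ and so is plain. Its two arcs are used at least three times, which makes both its neighbors heavy. Proceeding along the segment, we find that the segment is plain. Hence a segment that is not plain has no heavy interior nodes. It has an interior node that is visited exactly twice and is entered, or left, by two different arcs. The segment contains one of these arcs, which $P$ uses only once, and thus $\nu_{e}=1$.

In both cases, $S_{e}$ has an arc that lies on no other $S_{f}$. This proves independence and the bound on $K$. Finally, $L-K$ counts the interior positions of $S_{1},\ldots,S_{K}$. A heavy node takes at most one of them, and any other node at most two.
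\end{proof}

The \emph{skeleton} of $P$ is the connected digraph $\Gamma$ on $X$ that has one arc $e$ for each $S_{e}$, with the same ends. For a set $Z$ of its arcs, we write $\chi_{Z}$ for the indicator vector and put $\ell(Z)=\ell\cdot\chi_{Z}$. The next result shows that the skeleton of an extreme walk is very small. Its use of the pigeonhole principle follows the idea of \cite{EisenbrandShmonin}.

\begin{theorem}\label{T-structure}
Let $P$ be an extreme walk of length $m$.
\begin{enumerate}
\item We have $K\leq120\log(n+1)+10$.
\item We have $\nu=\nu'+t\chi_{Z}$, where $Z$ is a cycle of $\Gamma$ or is empty, $t\geq0$ is an integer, and $0\leq\nu'_{e}\leq KL+1$ for all $e$.
\item If $m\geq3n$ and $H\leq\log^{3}n$, then $K=O(\log\log n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first show that a large skeleton contains a subgraph of large cycle rank on which $\nu$ can be perturbed. Then we use extremality to bound this rank.

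Put $s=|X|$, let $D$ be the set of arcs with $\nu_{e}\geq2$, and define
$$
\sigma=\sum_{e=1}^{K}\min(\nu_{e},2)=K+|D|.
$$
Take a node of $X$ other than $i$ and $j$. The numbers $\nu_{e}$ add up to at least three over its incoming arcs, and also over its outgoing arcs. Since the node is not plain, one of these two groups has at least two arcs. The numbers $\min(\nu_{e},2)$ therefore add up to at least three in one group and at least two in the other. It follows that $2\sigma\geq5(s-2)$.

Choose a maximal forest $F$ in $D$, and extend it to a spanning tree of $\Gamma$ by a set $R$ of arcs outside $D$. Let $\rho$ be the cycle rank of $\Gamma-R$. Since $|R|=s-1-|F|$ and $\Gamma-R$ contains $D$, we have
$$
\rho\geq K+|F|-2s+2,
\qquad
\rho\geq|D|-|F|.
$$
Adding these inequalities gives $2\rho\geq\sigma-2s+2\geq\sigma/5-2$, and hence
\begin{equation}
K\leq10\rho+10.
\label{I-K}
\end{equation}

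Call a circulation $y$ on $\Gamma$ \emph{admissible} if both vectors $\nu\pm y$ are nonnegative and are positive on $F\cup R$. In particular, every circulation on $\Gamma-R$ with entries in $\{-1,0,1\}$ is admissible. We claim that
\begin{equation}
\text{if $y$ is admissible and $\ell\cdot y=0$, then $y=0$.}
\label{E-rigid}
\end{equation}
Indeed, by Euler's theorem each of $\nu\pm y$ is the profile of a walk in $\Gamma$ from $i$ to $j$. Replacing arcs by segments yields two walks of length $m$ whose profiles average to that of $P$. Since $P$ is extreme, these profiles coincide, and then $y=0$ by Lemma~\ref{L-segments}.

Let $\mathcal{F}$ be the family given by Lemma~\ref{L-flows} for $\Gamma-R$. The integers $\ell\cdot z$ for $z\in\mathcal{F}$ lie in an interval of length $L$, and are distinct by \eqref{E-rigid}. Thus $2^{\rho/6}\leq L+1\leq(n+1)^{2}$. Together with \eqref{I-K}, this proves the first statement.

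Next, decompose $\nu$ into a simple path from $i$ to $j$, which is empty if $i=j$, and at most $K$ different cycles of $\Gamma$ with positive integer coefficients. If two cycles $Z$ and $Z'$ had coefficients greater than $L$, then $y=\ell(Z')\chi_{Z}-\ell(Z)\chi_{Z'}$ would contradict \eqref{E-rigid}. So at most one coefficient exceeds $L$, which proves the second statement.

For the third statement, let $n$ be large. By Lemma~\ref{L-segments},
$$
\sum_{\nu_{e}\leq2}\nu_{e}\ell_{e}\leq2n+2K,
\qquad
\sum_{\nu_{e}\geq3}\ell_{e}\leq H+K.
$$
As $\ell\cdot\nu=m\geq3n$, some arc has $\nu_{e}\geq(n-2K)/(H+K)$. Therefore, some cycle $Z$ of the decomposition has a coefficient
$$
t\geq(\nu_{e}-1)/K\geq n/\log^{5}n.
$$
Since $t\geq3$, we also have $\ell(Z)\leq H+K$.

Divide the interval that contains the numbers $\ell\cdot z$ into parts of length at most $t-2$. Classify the members $z$ of $\mathcal{F}$ by the part that contains $\ell\cdot z$ and by the residue of $\ell\cdot z$ modulo $\ell(Z)$. As $L=O(n)$, we need only $O(\log^{8}n)$ classes.

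Let $z$ be the difference of two distinct members of one class. Then $\ell\cdot z=q\ell(Z)$ for an integer $q$ with $|q|\leq t-2$. The circulation $y=z-q\chi_{Z}$ is admissible, because $|y_{e}|\leq t-1<\nu_{e}$ on $Z$, and $y=z$ elsewhere. By \eqref{E-rigid} we have $y=0$, and thus $z=\pm\chi_{Z}$. Each class consequently has at most two members. We obtain $2^{\rho/6}=O(\log^{8}n)$, and \eqref{I-K} completes the proof.
\end{proof}

\section{Shortest Binomial Identities}

Let $M(n,m)$ be the least size of a complete set of words of length $m$ for matrices of order $n$, and let $T(n,m)$ be the least size of a trace-complete set. Clearly, $T(n,m)\leq M(n,m)\leq2^{m}$. The problem is to estimate these two numbers.

\subsection{The Main Result}

The number of products doubles with each step up to $m=2n-1$, and after that remains within a quasipolynomial factor of $4^{n}$.

\begin{theorem}\label{T-main}
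The numbers $M(n,m)$ and $T(n,m)$ behave as follows:
\begin{enumerate}
\item If $m\leq2n-1$, then $M(n,m)=2^{m}$. If $m$ is also odd, then $T(n,m)$ is the number of all necklaces of length $m$.
\item If $m\geq2n-1$, then $4^{n}/2\leq M(n,m)\leq4^{n}n^{O(\log n)}$.
\item If $m\geq3n$, then
$$
M(n,m)=4^{n}n^{\Theta(\log\log n)}.
$$
If $m$ is also odd, then the same estimate holds for $T(n,m)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We obtain the upper bounds by listing skeletons and filling their arcs with arbitrary words. The lower bounds come from a path that has to be traveled in both directions, to which we then attach cycles.

\emph{Upper bounds.}
The \emph{scheme} of an extreme walk consists of its skeleton, taken as an abstract digraph with marked ends, and the vectors $\ell$ and $\nu$. The skeleton has at most $K+1$ nodes. By Theorem~\ref{T-structure}, the vector $\nu$ is determined by $\nu'$ and $Z$, since $\ell\cdot\nu=m$. All entries of $\ell$ and $\nu'$ are bounded by a polynomial in $n$. For given $m$, there are thus $n^{O(K)}$ schemes with $K$ arcs.

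For each scheme, fix one walk in the skeleton between the marked ends that has profile $\nu$. Assign a word of length $\ell_{e}$ to each arc $e$ in all possible ways, and concatenate these words along the walk. This gives $2^{L}$ words of length $m$. For every extreme walk with this scheme and every coloring, one of them is the word of a walk with the same ends and profile. By Lemma~\ref{L-walks}, the words of all schemes form a complete set.

According to \eqref{I-L}, the schemes of the walks with $K\leq K_{0}$ and $H\geq H_{0}$ contribute at most
\begin{equation}
2^{2n-H_{0}}n^{O(K_{0})}
\label{E-count}
\end{equation}
words. We can always take $K_{0}=O(\log n)$ and $H_{0}=0$, which gives the upper bound in the second statement.

Let $m\geq3n$. The walks with $H>\log^{3}n$ contribute $o(4^{n})$ words by \eqref{E-count}. All other walks have $K=O(\log\log n)$ and contribute $4^{n}n^{O(\log\log n)}$ words. This gives the upper bound in the third statement.

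\emph{Lower bounds in the first two statements.}
Let $G_{h}$ be the digraph on the nodes $1,\ldots,h$ with a loop at node $1$ and the cycles $p\to p+1\to p$ for $p<h$. We call these cycles \emph{links}.

Give cost $0$ to the loop and cost $1$ to every other arc. For $m\geq2h-1$, the only cheapest walk of length $m$ from $h$ to $h$ goes directly to node $1$, stays on the loop, and returns directly. It uses all $2h-1$ arcs, so that different colorings give it different words. Lemma~\ref{L-walks} yields $M(n,m)\geq2^{2h-1}$ whenever $h\leq n$. For even $m=2h-2$, a walk from $h$ to $h-1$ must use the loop by parity. It is then unique and has $m$ different arcs. These two observations give the required bounds for $M(n,m)$.

For traces, let $m=2h-1$ with $2\leq h\leq n$, the case $m=1$ being obvious. Give cost $h$ to the loop, cost $0$ to the last link, and cost $1$ to each other link. The closed walk that uses every arc once costs $2h-2$ and is unique up to a shift. Any other closed walk of length $m$ either uses the loop at least three times, or uses it once and misses the last link, and in both cases costs more. Thus every necklace is needed.

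\emph{Lower bound in the third statement.}
Let $n$ be large and $m\geq3n$ be odd. Put $k=2\lfloor(\log n)/16\rfloor$, and let $r$ be the largest integer with $r\cdot100^{r}\leq k/2$, so that $r=\Theta(\log\log n)$. Define the even numbers
$$
k_{j}=k-2\cdot100^{j-1}\geq0.99k,
\qquad
j=1,\ldots,r.
$$
Choose an integer $h$ with $n-(r+2)k\leq h\leq n-(r+1)k$ such that
\begin{equation}
2h-1+99(k_{1}+\cdots+k_{r})\equiv m\pmod{k}.
\label{E-h}
\end{equation}
This is possible because $m$ is odd.

Take any integers $h-\lfloor\sqrt{n}\rfloor\leq p_{1}<\cdots<p_{r}<h$. Attach to $G_{h}$ a cycle $Z_{0}$ of length $k$ at node $h$, and a cycle $Z_{j}$ of length $k_{j}$ at node $p_{j}$ for each $j$, with all their other nodes new. The digraph has at most $n$ nodes. Its cycles have no common arcs, and so we can prescribe their costs. We give cost $0$ to $Z_{0}$, cost $1$ to every other $Z_{j}$, cost $100r$ to every link, and cost $100rn$ to the loop.

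By \eqref{E-h}, there is a closed walk of length $m$ that uses the loop and every link once, uses each of $Z_{1},\ldots,Z_{r}$ exactly $99$ times, and spends its remaining steps, at least $n/2$ of them, on $Z_{0}$. Apart from the loop, it costs
$$
100r(h-1)+99r<100rh.
$$
We verify that every cheapest closed walk of length $m$ has the same profile. By parity such a walk uses the loop, and by cost it does so only once. The cost of the loop is omitted below.

Suppose the walk does not use $Z_{0}$, and put $h'=h-1-\lfloor\sqrt{n}\rfloor$. The walk either reaches some $Z_{j}$ or consists of the loop and $(m-1)/2$ links. In both cases it uses at least $h'$ links, counted with multiplicity. The other $m-1-2h'\geq n$ steps form cycles that cost at least $1/k$ per step. The total is at least $100rh'+n/k>100rh$, which is too large.

Hence the walk uses $Z_{0}$ and all links. A repeated link would raise the cost to at least $100rh$, and so each link is used once. If $Z_{j}$ is used $x_{j}$ times, then $x_{1}+\cdots+x_{r}\leq99r$, and \eqref{E-h} implies
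$$
\sum_{j=1}^{r}x_{j}100^{j-1}\equiv100^{r}-1\pmod{k/2}.
$$
Both sides lie in $[0,k/2)$ and are therefore equal. Carrying reduces the sum of digits, so this equation has only one solution with the least sum, namely $x_{1}=\cdots=x_{r}=99$.

Up to a shift, a cheapest walk thus takes the loop, goes from $1$ to $h$, winds around $Z_{0}$, and returns. The only freedom is the number $\alpha_{j}\in\{0,\ldots,99\}$ of turns around $Z_{j}$ that it makes on the way out. We refer to the turns around one attached cycle made during one passage as a \emph{block}.

Color all arcs of $Z_{0},\ldots,Z_{r}$ with $a$. Color with $b$ the loop and the arcs of the links that meet $p_{1},\ldots,p_{r}$ or $h$. At least $2h-4r-4$ arcs remain. We color them in any way such that neither the path from $1$ to $h$ nor the path from $h$ to $1$ has $\lceil2\log n\rceil$ consecutive letters $a$. This excludes a fraction of at most $2n/n^{2}\leq1/2$ of the colorings. The number of \emph{instances}, that is, choices of the nodes $p_{j}$ and of a coloring, is at least
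$$
\binom{\lfloor\sqrt{n}\rfloor}{r}2^{2h-4r-5}.
$$

Let $w$ be the word of a cheapest walk in some instance, and read it cyclically. Call a maximal run of letters $a$ \emph{long} if its length is at least $2\log n$. Every long run is a block, so there are at most $2r+1$ long runs. The block of $Z_{0}$ is long. So is the larger block of each other $Z_{j}$, since $50k_{j}>2\log n$.

Suppose we are given $w$, the numbers $\alpha_{j}$, and the long runs that correspond to these $r+1$ blocks. The distance from the larger block of $Z_{j}$ to the block of $Z_{0}$ is $h-p_{j}$ plus the known lengths of the blocks in between. This determines all $p_{j}$, and then $w$ determines the coloring. One word can therefore serve at most $100^{r}(2r+1)^{r+1}$ instances.

By Lemma~\ref{L-walks}, a trace-complete set serves every instance. Since $k\leq(\log n)/8$, we get
$$
\log T(n,m)
\geq
2h+\frac{r}{2}\log n-O(r\log r)
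\geq
2n+\frac{r-2}{4}\log n-O(r\log r).
$$
This is the required bound for $T(n,m)$, and hence for $M(n,m)$, when $m$ is odd.

To cover even $m$, it is enough to check that $M(n,m)\geq M(n-1,m-1)$. Given two matrices of order $n-1$ and an index $i$, add a node $n$ whose only arc leads to $i$ and has weight $0$ in both matrices. Row $n$ of a product of the new matrices reproduces row $i$ of the product of the old ones with the first factor omitted. Deleting the first letters from a complete set thus gives a complete set for order $n-1$ and length $m-1$.
\end{proof}

\subsection{Traces of Arbitrary Powers}

The condition that $m$ be odd cannot be dropped for traces. We start with a construction that works for any modulus not dividing $m$.

\begin{lemma}\label{L-chain}
Let $k\geq3$ and $d_{1},\ldots,d_{h}\in\{2,3\}$ satisfy $k+\sum_{i}(d_{i}-1)\leq n$. Suppose that none of the sums $0,d_{1},d_{1}+d_{2},\ldots,d_{1}+\cdots+d_{h}$ is congruent to $m$ modulo $k$. Let $r_{1},\ldots,r_{g}$ be the lengths of the maximal runs of equal terms in $d_{1},\ldots,d_{h}$, and let $m\geq3n$ and $m\geq k\prod_{j}(r_{j}+1)$.

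Then $T(n,m)\geq2^{k+d}/(2n)$, where $d=d_{1}+\cdots+d_{h}$.
\end{lemma}
\begin{proof}
Form a chain that consists of a cycle $Z_{0}$ of length $k$, cycles $Z_{1},\ldots,Z_{h}$ of lengths $d_{1},\ldots,d_{h}$, and a loop. Consecutive members share one node, and other members are disjoint. Put $c_{j}=k\prod_{i>j}(r_{i}+1)$ for $0\leq j\leq g$. Give cost $0$ to $Z_{0}$, cost $c_{j}$ to each cycle of the $j$th run, and cost $1$ to the loop.

Let $x\in\{1,\ldots,k-1\}$ be the residue of $m-d$ modulo $k$. Let $P$ be the closed walk of length $m$ that uses $Z_{1},\ldots,Z_{h}$ once each, the loop $x$ times, and $Z_{0}$ for the remaining $m-d-x>0$ steps. It is unique up to a shift. The part of $P$ beyond the $j$th run costs
\begin{equation}
x+\sum_{i>j}r_{i}c_{i}<k+\sum_{i>j}r_{i}c_{i}=c_{j}.
\label{I-tail}
\end{equation}
In particular, $P$ costs less than $c_{0}\leq m$.

Take a closed walk of length $m$ that costs no more than $P$. It uses $Z_{0}$, because all other cycles cost at least $1$ per step. Let $y_{j}$ be its total number of turns around the cycles of the $j$th run. By connectivity, $y_{j}\geq r_{j}$ if the walk goes beyond this run. By \eqref{I-tail} and induction on $j$, we have $y_{j}\leq r_{j}$ for all $j$. If the walk missed the loop, its length would therefore be congruent to one of the excluded sums. So it uses the loop, uses each of $Z_{1},\ldots,Z_{h}$ once, and makes exactly $x$ turns around the loop. It is thus a shift of $P$.

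The colorings give $P$ a family of $2^{k+d+1}$ different words, and each of their necklaces is needed by Lemma~\ref{L-walks}. With positions taken modulo $m$, all these words satisfy $w_{p}=w_{p+k}$ for $p$ outside a fixed set of $k+d+x\leq2n$ positions. At most $2^{k}$ words satisfy this equality everywhere. Any other word has at most $2n$ shifts in the family, as a position where the equality fails must be shifted into that set. There are thus at least $(2^{k+d+1}-2^{k})/(2n)$ necklaces.
\end{proof}

\begin{theorem}\label{T-kappa}
Let $\kappa$ be the least positive integer that does not divide $m$.
\begin{enumerate}
\item If $\kappa>n$, then $T(n,m)$ is the number of primitive necklaces of length at most $n$.
\item If $m\geq n^{2}$, then
$$
\log T(n,m)=2n-\min(\kappa,n)+O\bigl(\sqrt{n\log n}\bigr).
$$
\end{enumerate}
\end{theorem}
\begin{proof}
Take a cyclically extreme walk, and choose weights for which its profile is the only one of maximum weight among closed walks of length $m$. Decompose the profile into at most $n^{2}$ different cycles with positive integer coefficients, and let $Z$ be one of them with the largest mean weight. If the length $|Z|$ divides $m$, then winding around $Z$ is at least as good, and so the walk is a power of $Z$.

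For $\kappa>n$ this is always the case. The words $u^{m/|u|}$, with one word $u$ for each primitive necklace of length at most $n$, then form a trace-complete set. A digraph that consists of a single cycle colored by $u$ shows that each of them is needed. This proves the first statement. The number of these words lies between $2^{n}/n$ and $2^{n+1}$, so from now on we assume that $\kappa\leq n$ and $n$ is large.

The least common multiple of $1,\ldots,k$ is at least $2^{k-1}$ (see \cite{Farhi}), and hence $m\geq2^{\kappa-2}$. If $m\leq n^{4}+2n$, then $\kappa=O(\log n)$, and the upper bound follows from Theorem~\ref{T-main}.

Let $m>n^{4}+2n$. The walks that are powers of cycles require fewer than $2^{n+1}$ words. For any other cyclically extreme walk, we have $|Z|\geq\kappa$. No cycle $Z'\ne Z$ of its decomposition has a coefficient greater than $n$. Otherwise we could replace $|Z|$ copies of $Z'$ by $|Z'|$ copies of $Z$, keeping the set of arcs and the length, without loss of weight. These other cycles therefore take at most $n^{4}$ steps, and $Z$ is used at least three times. Thus $H\geq\kappa$, and \eqref{E-count} gives
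$$
T(n,m)\leq2^{n+1}+2^{2n-\kappa}n^{O(\log n)}.
$$

We turn to the lower bound, where Theorem~\ref{T-main} allows us to assume that $m$ is even. If $\kappa\leq3\sqrt{n\log n}$, apply Lemma~\ref{L-chain} with $k=2\kappa$ and the sequence $3,2,\ldots,2$ that has $n-k-2$ twos. Here $k$ does not divide $m$, the nonempty partial sums are odd, and $k\prod_{j}(r_{j}+1)\leq4\kappa n\leq n^{2}$. We get $\log T(n,m)\geq2n-2\kappa-O(\log n)$, which is enough.

If $\kappa>3\sqrt{n\log n}$, put $k=\kappa$. Choose $d_{i}=2$ unless this makes the partial sum congruent to $m$, and $d_{i}=3$ in that case. Continue for as long as $k+\sum_{i}(d_{i}-1)\leq n$. The partial sums that precede the threes are distinct, congruent modulo $k$, and at most $2n$. So there are at most $3n/k$ threes and at most $7n/k$ runs, and
$$
k\prod_{j}(r_{j}+1)\leq n^{8n/k}\leq2^{8k/9}\leq2^{k-2}\leq m.
$$
Lemma~\ref{L-chain} applies with $d\geq2(n-1-k)-3n/k$ and gives the desired bound.
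\end{proof}

Note that Theorems~\ref{T-main} and~\ref{T-kappa} do not determine the exponential rate of $T(n,m)$ for even $m<n^{2}$, although the upper bounds of Theorem~\ref{T-main} hold there too.

\subsection{Illustrative Examples}

Let $n=2$. For even $m=2p$ we have $\kappa>2$, and the primitive necklaces of length at most two are $a$, $b$ and $ab$. By Theorem~\ref{T-kappa}, the shortest form of \eqref{E-binomial} is
$$
\tr(A\oplus B)^{2p}=\tr A^{2p}\oplus\tr B^{2p}\oplus\tr(AB)^{p}.
$$

Now let $m=2p+1$. A closed walk makes $q\leq p$ turns around the cycle $1\to2\to1$, and does best to spend its other steps on the heavier loop. Its weight is then an affine function of $q$, and so $q=0$ or $q=p$ is optimal. Coloring these walks in all ways gives
\begin{multline*}
\tr(A\oplus B)^{2p+1}
=
\tr A^{2p+1}\oplus\tr B^{2p+1}
\oplus\tr(AB^{2p})\oplus\tr(BA^{2p})
\\
\oplus\tr\bigl(A(AB)^{p}\bigr)\oplus\tr\bigl(B(AB)^{p}\bigr).
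\end{multline*}
For $p\geq2$ the six necklaces are different. The digraph $G_{2}$ with an expensive loop shows that each is needed, and so $T(2,2p+1)=6$.

For a numerical check, take the matrices from \cite{Krivulin2012},
$$
A=\begin{pmatrix}0&-3\\-5&-2\end{pmatrix},
\qquad
B=\begin{pmatrix}0&-8\\5&-3\end{pmatrix}.
$$
In $A\oplus B$, the cycle $1\to2\to1$ has weight $2$ and the heavier loop has weight $0$. Both $\tr(A\oplus B)^{2p}$ and $\tr(A\oplus B)^{2p+1}$ are therefore equal to $2p$. Since the upper left entries of $AB$ and $A$ are $2$ and $0$, these values are attained by $(AB)^{p}$ and $A(AB)^{p}$.

\end{document}
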